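# Optimal growth of combined residual bounds for transported eigenbases and singular bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xu bounded the joint change of $r$ eigenvalues and their parallel transported eigenbasis $U_1$, along a Hermitian segment $A+t\Delta A$, by $(1-x)^{-1}\|\Delta AU_1\|_F$. Here $x=\|\Delta A\|_2/\delta<1$, and $\delta>0$ is the smallest spectral gap on the segment. We show that for every $x>0$ the best factor lies between $x/2$ and $1+x$, and that it is $x/2+O(1)$ for a simple eigenvalue. For the basis alone, with complex matrices and fixed $r$, the best factor is asymptotic to $c\sqrt x$ as $x\to\infty$, where $c\approx0.41$ is determined by a scalar differential equation. This follows from an asymptotically exact description of the rotations that transport can produce inside an eigenspace when $x$ is large and the residual is small relative to $\delta$. Corresponding bounds are given for singular values and singular subspaces.

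**Keywords** combined perturbation bound, residual, eigenspace, singular subspace, parallel transport, holonomy, Hardy inequality

**AMS subject classification** 15A42, 47A55, 65F15

## 1 Introduction

Matrices are complex unless stated otherwise. We write $X^H$, $\mathcal R(X)$ and $\lambda(X)$ for the conjugate transpose, range and spectrum of $X$. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The diagonal matrices ${\rm Eig}^\downarrow(X)$ and ${\rm Sing}^\downarrow(X)$ list eigenvalues and singular values from largest to smallest. A dot means differentiation in $t$, and $\imath^2=-1$. If a unitary matrix $Z$ has eigenvalues $e^{\imath\gamma_j}$ with $-\pi<\gamma_j\le\pi$, we put $\ell(Z)=\sum_j|\gamma_j|$.

Let $A$ and $E=\Delta A$ be Hermitian of order $n$. As in [4, Lemma 2.2], take an analytic decomposition
$$A(t)=A+tE=U(t)\,{\rm diag}(\Lambda_1(t),\Lambda_2(t))\,U(t)^H,\qquad U_1(t)^H\dot U_1(t)=0,\tag{1.1}$$
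where $U(t)=[U_1(t),U_2(t)]$ is unitary and $U_1(t)$ has $r<n$ columns. Thus $U_1(t)$ is Kato's parallel transport [7] of $U_1=U_1(0)$. Assume that
$${\rm dist}\big(\lambda(\Lambda_1(t)),\lambda(\Lambda_2(t))\big)\ge\delta>0,\qquad0\le t\le1.$$
Write $\widetilde U_1=U_1(1)$, let $\Theta(t)$ be the matrix of canonical angles between $\mathcal R(U_1)$ and $\mathcal R(U_1(t))$, and put
$$d=\|{\rm Eig}^\downarrow(\Lambda_1(1))-{\rm Eig}^\downarrow(\Lambda_1(0))\|_F.$$

Let $\delta_{12}$ be the distance between $\lambda(\Lambda_1(0))$ and $\lambda(\Lambda_2(1))$. Davis and Kahan [5] proved $\delta_{12}\|\sin\Theta(1)\|_F\le\|EU_1\|_F$, and Li and Sun [8] strengthened this to
$$(1-\|\sin\Theta(1)\|_2^2)\,d^2+\delta_{12}^2\|\sin\Theta(1)\|_F^2\le\|EU_1\|_F^2.\tag{1.2}$$
Chen and Xu [4, Theorem 2.2] replaced the angles by the distance between the transported bases. Their bound is
$$d^2+\delta^2\|\widetilde U_1-U_1\|_F^2\le\frac{\|EU_1\|_F^2}{(1-x)^2}\qquad\text{if }\|E\|_2\le x\delta,\quad x<1.\tag{1.3}$$

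Unlike (1.2), this bound is local and involves $\|E\|_2$. To measure how much of that is necessary, let $C_r(x)$ and $K_r(x)$ be the least constants such that
$$d^2+\delta^2\|\widetilde U_1-U_1\|_F^2\le C_r(x)^2\|EU_1\|_F^2,\qquad\delta\|\widetilde U_1-U_1\|_F\le K_r(x)\|EU_1\|_F$$
for all $n>r$ and all pencils as above with $\|E\|_2\le x\delta$.

A transported basis can rotate inside an eigenspace that hardly moves. This is the geometric phase, or holonomy, of Berry [1] and of Wilczek and Zee [11]. For linear pencils, Chiang, Xu and Somma [3] and Han and Choi [6] bound the length of the path of the lowest eigenspace in terms of the gap, and Zhang [12] studies the computation of the transported basis. These results do not determine how large the holonomy can be for a given residual, which is what governs $K_r$. Our results are as follows.

(a) The restriction $x<1$ can be removed, but a factor of order $x$ remains. For all $x>0$ we have $x/2\le C_r(x)\le1+x$ and $C_1(x)\le x/2+4$.

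(b) Suppose $\|EU_1\|_F\le\varepsilon\delta$. As $x\to\infty$ and $\varepsilon\to0$, the attainable holonomies $Z$ form the ball
$$\ell(Z)\le(\kappa/3+o(1))\,x\varepsilon^2,$$
in the sense that both inclusions hold, uniformly in $r$. The constant $\kappa\approx0.349$ is defined in (2.9). This is the main result. The extremal examples are direct sums of tridiagonal pencils.

(c) We have $K_r(x)^2\le2+8x/3$ for all $r$ and $x$. If $r=o(x)$, then $K_r(x)\sim c\sqrt x$ as $x\to\infty$, with $c\approx0.41$. In contrast, the bound with angles in place of bases holds with an absolute constant when $\varepsilon\le1/2$, and this threshold is sharp.

Section 2 treats Hermitian matrices, Section 3 treats the singular value decomposition, and Section 4 concludes.

## 2 Optimal residual bounds for eigenvalues and eigenspaces

Scale so that $\delta=1$. We call (1.1) an *$(x,\varepsilon)$-pencil* if its gap is at least $1$ on $[0,1]$, $\|E\|_2\le x$ and $\|EU_1\|_F\le\varepsilon$. Put $Q(t)=I-U_1(t)U_1(t)^H$, so that
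$$\|\sin\Theta(t)\|_F=\|Q(t)U_1\|_F=\|Q(0)U_1(t)\|_F.$$
We use the differential inequality [4, (2.21)], which needs no smallness assumption:
$$\|\dot\Lambda_1(t)\|_F^2+\|\dot U_1(t)\|_F^2\le\|EU_1(t)\|_F^2.\tag{2.1}$$

The first lemma applies the $\sin2\theta$ estimate of [5], with the usual continuity argument (see [9]), to one eigenvector at a time.

**Lemma 2.1.** *For an $(x,\varepsilon)$-pencil and $0\le t\le1$, we have $\|\sin\Theta(t)\|_F\le2t\varepsilon$. If $t\varepsilon\le1/2$, the factor $2$ may be replaced by $\sqrt2$.*

*Proof.* Let $u\in\mathcal R(U_1)$ be a unit vector with $Au=\lambda u$. Put $b=\|Eu\|_2$ and $q(t)=\|Q(t)u\|_2^2$. Let $p_j$ be the squared moduli of the coordinates of $u$ in an orthonormal eigenbasis of $A(t)$, with eigenvalues $\mu_j$. Then
$$t^2b^2=\sum_jp_j(\mu_j-\lambda)^2\ge\sum_{j<k}p_jp_k(\mu_j-\mu_k)^2\ge q(t)(1-q(t)).$$
If $tb\le1/2$, the continuous function $q$ starts at $0$ and avoids $1/2$ on $[0,t)$. Hence $q(t)\le1/2$, and so $q(t)\le2t^2b^2$. Otherwise $q(t)\le1\le4t^2b^2$. Now sum over an orthonormal eigenbasis of $\mathcal R(U_1)$. ∎

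**Theorem 2.1.** *Every $(x,\varepsilon)$-pencil satisfies*
$$d^2+\|\widetilde U_1-U_1\|_F^2\le(1+x)^2\varepsilon^2,\tag{2.2}$$
$$\|\widetilde U_1-U_1\|_F^2\le(2+8x/3)\,\varepsilon^2.\tag{2.3}$$
*If $\varepsilon\le1/2$, then also*
$$d\le\varepsilon,\qquad d^2+\|\sin\Theta(1)\|_F^2\le3\varepsilon^2.\tag{2.4}$$

*Proof.* Write $U_1(t)=U_1U_1^HU_1(t)+Q(0)U_1(t)$. Lemma 2.1 gives
$$\|EU_1(t)\|_F\le(1+2xt)\varepsilon.\tag{2.5}$$
By (2.1), the curve $(\Lambda_1(t),U_1(t))$ has length at most $(1+x)\varepsilon$. The Hoffman–Wielandt inequality $d\le\|\Lambda_1(1)-\Lambda_1(0)\|_F$ then yields (2.2). Since $\dot U_1(t)=Q(t)\dot U_1(t)$,
$$\frac{\rm d}{{\rm d}t}\|U_1(t)-U_1\|_F^2=-2\,{\rm Re\,tr}\big(U_1^HQ(t)\dot U_1(t)\big)\le4t(1+2xt)\varepsilon^2.$$
Integration gives (2.3).

Next let $\varepsilon<1/2$. Let $(\lambda_i,u_i)$, $i\le r$, be orthonormal eigenpairs of $A$ in $\mathcal R(U_1)$, and let $(\mu_j,v_j)$, $j\le n$, be orthonormal eigenpairs of $A(1)$. Each $A(t)$ has an eigenvalue within $\varepsilon$ of $\lambda_i$. So ${\rm dist}(\lambda_i,\lambda(\Lambda_1(t)))$ is either at most $\varepsilon$ or at least $1-\varepsilon$. By continuity,
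$${\rm dist}(\lambda_i,\lambda(\Lambda_1(t)))\le\varepsilon,\qquad0\le t\le1.\tag{2.6}$$

We have $\|EU_1\|_F^2=\sum_{i,j}|v_j^Hu_i|^2(\mu_j-\lambda_i)^2$, and the weights form $r$ rows of a doubly stochastic matrix. As in the Hoffman–Wielandt argument, Birkhoff's theorem gives an injection $\pi$ with $\sum_i(\mu_{\pi(i)}-\lambda_i)^2\le\varepsilon^2$. By (2.6) and the gap, no $\mu_{\pi(i)}$ is an eigenvalue of $\Lambda_2(1)$. Hence $d\le\varepsilon$.

For $\varepsilon=1/2$, apply this to $tE$ and let $t\uparrow1$. Lemma 2.1 completes (2.4). ∎

**Theorem 2.2.** *For all $x>0$ and $r\ge1$,*
$$x/2\le C_r(x)\le1+x,\qquad C_1(x)\le x/2+4.$$
*The constant $2$ in Lemma 2.1 and the constant $3$ in (2.4) cannot be lowered. For each $\varepsilon>1/2$, there is no bound on $d$ independent of $x$.*

*Proof.* The bound $1+x$ is (2.2). Let $r=1$ and $\varepsilon>1/2$. Use (2.4) up to time $1/(2\varepsilon)$ and $|\dot\Lambda_1|\le x$ afterwards. This gives
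$$d\le\tfrac12+x\big(1-\tfrac1{2\varepsilon}\big)\le(1+x/2)\varepsilon.$$
The resulting bound also holds for $\varepsilon\le1/2$, by (2.4). With (2.3) we obtain
$$C_1(x)^2\le(1+x/2)^2+2+8x/3\le(x/2+4)^2.$$

For the lower bounds, take the avoided crossing
$$A=\begin{bmatrix}0&0\\0&\alpha\end{bmatrix},\qquad E=\begin{bmatrix}0&b\\b&-c\end{bmatrix},\qquad\alpha=\frac{\sqrt{c^2+4b^2}}{2b},\qquad b>0,$$
and follow the lower eigenvalue. The residual norm is $b$. The squared gap is $(\alpha-ct)^2+4b^2t^2$, whose minimum over $t\in\mathbb R$ is $1$.

For $x\ge1$, choose $b=1$ and $c=x-1/x$. Then $\|E\|_2=x$ and
$$d-\frac1d=c-\alpha=\frac x2-\frac3{2x}>\frac x2-\frac2x,$$
so $d>x/2$. For general $r$, adjoin $r-1$ distant unperturbed eigenvalues to $\Lambda_1$. For $x<1$, the choice $E=xI$ gives $C_r(x)\ge1$.

Finally fix $b$ and let $c\to\infty$. If $b>1/2$, then $\alpha-c\to-\infty$, so $d\to\infty$ and $\sin\Theta(1)\to1$. Taking $b$ close to $1/2$ shows that the constant $2$ is sharp. If $b=1/2$, then $\alpha-c\to0$ and $d^2+\sin^2\Theta(1)\to\frac14+\frac12=3b^2$. ∎

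In this example the linear growth comes from the eigenvalue. We now turn to the basis, where a different construction is needed.

Let $\varepsilon\le1/2$, and choose coordinates with $U(0)=I$. By Lemma 2.1, $X(t)=U_1^HU_1(t)$ is nonsingular. We may therefore write
$$U_1(t)=\begin{bmatrix}I\\Y(t)\end{bmatrix}X(t),\qquad\dot X=-(I+Y^HY)^{-1}Y^H\dot YX,\tag{2.7}$$
where the second identity restates $U_1(t)^H\dot U_1(t)=0$. Let $Z(t)$ be the unitary polar factor of $X(t)$, and call $Z=Z(1)$ the *holonomy*. The singular values of $X(t)$ are the cosines of the canonical angles, so
$$\|X(t)-Z(t)\|_*\le2\varepsilon^2,\qquad\|\widetilde U_1-U_1Z\|_F\le2\varepsilon.\tag{2.8}$$

For $a>0$, let $[0,L_a)$ be the maximal interval on which the problem
$$g'(\xi)=\sqrt{g(\xi)^2-\xi},\qquad g(0)=a,$$
has a solution with $g(\xi)^2>\xi$. This solution is smooth. Define
$$\kappa=\inf\{a^2:\ L_a=\infty\}.\tag{2.9}$$

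Note that $((g')^2)'=2gg'-1$. If $a^2>1/2$, both $g$ and $g'$ therefore increase, and $L_a=\infty$. On the other hand $g(\xi)\le ae^\xi$, so $L_a=\infty$ forces $a^2e>1/2$. Hence $1/(2e)\le\kappa\le1/2$. Numerical integration gives $\kappa\approx0.349$. No proof uses this decimal value.

Solutions with $L_a<\infty$ will produce the examples, and solutions with $L_a=\infty$ will produce the matching upper bound. The next proof uses the classical derivation of a Hardy inequality from a positive solution of a Sturm–Liouville equation; see, for instance, [2].

**Lemma 2.2.** *Let $0<a<\sqrt\kappa$, $N\ge1$ and $\tau=L_a/N$. There are positive numbers $m_0,\dots,m_N$ and $c_1,\dots,c_N$ such that, for all $f_0,\dots,f_N\in\mathbb C$,*
$$\sum_{j=0}^Nm_j|f_j|^2\le(1+\tau)^2\Big(|f_0|^2+\sum_{j=1}^Nc_j\Big|\frac{f_j-f_{j-1}}\tau\Big|^2\Big),\tag{2.10}$$
$$\sum_{j=1}^Nc_j\Big|\frac{f_j+f_{j-1}}2\Big|^2\le\sum_{j=0}^Nm_j|f_j|^2.\tag{2.11}$$
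*Moreover $\sum_jm_j\le1$, and $\sum_jj\tau m_j\to a^2$ as $N\to\infty$.*

*Proof.* Put $L=L_a<\infty$. The solution $g$ is increasing and bounded. By maximality it extends continuously to $L$ with $g(L)^2=L$. Thus $g'\to0$ and $((g')^2)'\to-1$ at $L$, so $1/g'$ is integrable. Define
$$q(\xi)=a\exp\Big(-\int_0^\xi\frac g{g'}\Big),\qquad w=\frac q{g'},\qquad\beta=\frac{q(L)}{g(L)}.$$
Then $q'=-gw$. For any Lipschitz $f:[0,L]\to\mathbb C$, almost everywhere,
$$\Big(\frac{q|f|^2}g\Big)'=w\Big(|f'|^2-|f|^2-\Big|f'-\frac{g'}gf\Big|^2\Big).$$
Integration gives
$$\int_0^L|f|^2w+\beta|f(L)|^2\le|f(0)|^2+\int_0^L|f'|^2w,\tag{2.12}$$
with equality for $f=g$. Since $g^2-(g')^2=\xi$, the choices $f=1$ and $f=g$ yield
$$\int_0^Lw+\beta\le1,\qquad\int_0^L\xi w+\beta L=a^2.\tag{2.13}$$

Set $c_j=\int_{(j-1)\tau}^{j\tau}w$ and
$$m_0=\frac{c_1}2,\qquad m_j=\frac{c_j+c_{j+1}}2\quad(0<j<N),\qquad m_N=\frac{c_N}2+\beta.$$
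Convexity gives (2.11), and (2.13) gives the last two assertions.

Let $f$ be the piecewise linear function with $f(j\tau)=f_j$. On the $j$th interval, both $|f_{j-1}|$ and $|f_j|$ are at most $|f|+\tau|f'|$. Hence
$$\sum_jm_j|f_j|^2\le\int_0^L(|f|+\tau|f'|)^2w+\beta|f(L)|^2.$$
Minkowski's inequality and (2.12) now give (2.10). ∎

**Theorem 2.3.** *Let $0<\varepsilon\le\min\{x,1/2\}$. Every $r\times r$ unitary matrix $Z$ with*
$$\ell(Z)<\frac{\kappa x\varepsilon^2}{3(1+\varepsilon^2)}$$
*is the holonomy of an $(x,\varepsilon)$-pencil. The pencil can be chosen tridiagonal, with $\Lambda_1(t)=0$ and gap at least $1$ for every real $t$.*

*Proof.* Take the numbers of Lemma 2.2, and write $z\in\mathbb C^{N+1}$ as $z_j=\sqrt{m_j}f_j$, $0\le j\le N$. Define a lower bidiagonal pencil $J(t)$ by
$$(J(t)z)_0=(1+\tau)f_0,$$
$$(J(t)z)_j=\sqrt{c_j}\Big((1+\tau)\frac{f_j-f_{j-1}}\tau-\imath xt\,\frac{f_j+f_{j-1}}2\Big),\qquad1\le j\le N.$$
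By (2.11), $\|\dot J\|_2\le x$. Put $\omega=x\tau/(2+2\tau)$ and $\phi(t)=2\arctan(\omega t)$. For $j\ge1$,
$$(J(t)z)_j=(1+\tau)\sqrt{c_j}\,(1-\imath\omega t)\,\frac{f_j-e^{\imath\phi(t)}f_{j-1}}\tau.$$
Apply (2.10) to the numbers $e^{-\imath j\phi(t)}f_j$. Since $|1-\imath\omega t|\ge1$, we get $\|J(t)z\|_2\ge\|z\|_2$ for every real $t$.

For $0\le b\le\varepsilon$ and $e_0=(1,0,\dots,0)^T$, let
$$G(t)=[-tb\,e_0,\ J(t)],\qquad A(t)=\begin{bmatrix}0&G(t)^H\\G(t)&0\end{bmatrix}.$$
After a permutation, $A(t)$ is tridiagonal with zero diagonal and odd order, like the chains of Su, Schrieffer and Heeger [10]. Since $GG^H\ge JJ^H\ge I$, zero is a simple eigenvalue, and all other eigenvalues have modulus at least $1$.

The zeroth row of $\dot J$ vanishes, so $\|E\|_2=\max\{b,\|\dot J\|_2\}\le x$. The null vector of $A(0)$ is the first coordinate vector, and its residual norm is $b$.

The null space of $A(t)$ is spanned by $(1,y(t)^T,0)^T$, where
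$$y_j(t)=\frac{tb}{1+\tau}\sqrt{m_j}\,e^{\imath j\phi(t)},\qquad\|y(t)\|_2\le b\quad(0\le t\le1).$$
By (2.7), the holonomy is $e^{-\imath\gamma(b)}$, where
$$\gamma(b)=\int_0^1\frac{{\rm Im}(y^H\dot y)}{1+\|y\|_2^2}\,{\rm d}t=\frac{b^2\sum_jjm_j}{(1+\tau)^2}\int_0^1\frac{t^2\dot\phi}{1+\|y\|_2^2}\,{\rm d}t.$$
Since $\dot\phi\ge2\omega/(1+\omega^2)$ on $[0,1]$,
$$\gamma(b)\ge\frac{x\sum_jj\tau m_j}{3(1+\tau)^3(1+\omega^2)(1+\varepsilon^2)}\,b^2.$$
As $N\to\infty$, the coefficient of $b^2$ tends to $a^2x/(3+3\varepsilon^2)$. We can therefore fix $a$ and $N$ so that $\gamma(b)\ge\ell(Z)b^2/\varepsilon^2$ on $[0,\varepsilon]$.

Let $\gamma_1,\dots,\gamma_r\in(-\pi,\pi]$ be the eigenangles of $Z$. The function $\gamma$ is continuous and $\gamma(0)=0$. So there are $b_k$ with $\gamma(b_k)=|\gamma_k|$ and $\sum_kb_k^2\le\varepsilon^2$. Take the direct sum of the corresponding pencils, replacing a pencil by its complex conjugate when $\gamma_k>0$. Its holonomy is ${\rm diag}(e^{\imath\gamma_k})$. A constant unitary change of the initial basis turns this into $Z$. ∎

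For the converse we estimate the integral of $Y^H\dot Y$ over intervals that are long compared with $1/x$.

**Lemma 2.3.** *For every $\eta>0$ and $M\ge1$ there are $T_0\ge2$ and $0<\nu<1/2$, independent of all dimensions, with the following property. Let $T\ge T_0$. Let $\mathcal N(s)=\mathcal N_0+s\mathcal F$ be linear operators on $\mathbb C^{p\times r}$, where $\mathcal F$ is a contraction in the Frobenius norm. Let $\|R\|_F\le1$, and let $y:[0,T]\to\mathbb C^{p\times r}$ be continuously differentiable. Suppose that on $[0,T]$*
$$\|\mathcal N(s)V\|_F\ge(1-\nu)\|V\|_F\quad\text{for all }V,$$
$$\|\mathcal N(s)y(s)-R\|_F\le\nu,\qquad\|y(s)\|_F\le M,\qquad\|y'(s)\|_F\le M.$$
*Then*
$$\Big\|\int_0^Ty^Hy'\,{\rm d}s\Big\|_*\le(\kappa\|R\|_F^2+\eta)T.$$

*Proof.* Fix $0<\theta<1$. Choose $a$ with $L_a=\infty$ and $a^2<\kappa+\theta$, and let $g$ be the corresponding solution. Put
$$h(\xi)=g\big(\min\{\max\{|\xi|-\theta,0\},1/\theta\}\big).$$
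Then $h^2-(h')^2=|\xi|-\theta$ for $\theta<|\xi|<\theta+1/\theta$, and $h$ is constant on each remaining interval. Hence
$$|\xi|\le h(\xi)^2-h'(\xi)^2+\theta(1+\xi^2)\quad\text{almost everywhere}.\tag{2.14}$$

In this proof, $\|\cdot\|$ is the $L^2(\mathbb R)$ norm based on $\|\cdot\|_F$, and the Fourier transform is unitary. We write $h(D)$ for the Fourier multiplier with symbol $h$, where $D=-\imath\,{\rm d}/{\rm d}s$. Implied constants depend only on $h$ and $M$.

Let $\chi(s)=\min\{1,{\rm dist}(s,\mathbb R\setminus[0,T])\}$, and let $f=\chi y$, extended by zero. Then $\|f\|^2+\|f'\|^2\le5M^2T$. Both $|h(\xi)-a|$ and $|h'(\xi)|$ are $O(|\xi|)$, and $\|\chi'\|=\sqrt2$. Therefore
$$\|h(D)\chi-a\chi\|=O(1),\qquad\|h'(D)\chi\|=O(1).\tag{2.15}$$

On the whole line, $\|\mathcal Nf-\chi R\|\le\nu\sqrt T$. The commutator identity $s\,h(D)f-h(D)(sf)=\imath h'(D)f$ thus gives
$$\mathcal Nh(D)f=a\chi R+\imath\mathcal Fh'(D)f+e,\qquad\|e\|=O(1+\nu\sqrt T).$$
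The first two terms on the right have norm $O(\sqrt T)$. Their inner product is also $O(\sqrt T)$: move the self-adjoint operator $h'(D)$ onto $\chi$ and use (2.15). It follows that
$$\|\mathcal Nh(D)f\|^2\le a^2\|R\|_F^2T+\|h'(D)f\|^2+O(\sqrt T+\nu T).\tag{2.16}$$

The function $h-g(1/\theta)$ is continuous, piecewise smooth and compactly supported. Two integrations by parts show that its inverse Fourier transform is $O((1+s^2)^{-1})$. At distance $v>0$ from $[0,T]$ we therefore have $\|(h(D)f)(s)\|_F=O((1+v)^{-1})$. So the complement of $[0,T]$ contributes $O(1)$ to $\|h(D)f\|^2$, and
$$\|\mathcal Nh(D)f\|^2\ge(1-\nu)^2\|h(D)f\|^2-O(1)\ge\|h(D)f\|^2-O(1+\nu T).$$

Combining this with (2.16), (2.14) and Plancherel's theorem, we get
$$\int_{\mathbb R}|\xi|\,\|\hat f(\xi)\|_F^2\,{\rm d}\xi\le\big(\kappa\|R\|_F^2+\theta+5M^2\theta+O(T^{-1/2}+\nu)\big)T.$$
The left side bounds the trace norm of $\int f^Hf'\,{\rm d}s=\int\imath\xi\,\hat f^H\hat f\,{\rm d}\xi$. This matrix differs from $\int_0^Ty^Hy'\,{\rm d}s$ by $O(1)$ in trace norm. To finish, choose $\theta$ small, and then $T_0$ large and $\nu$ small. ∎

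**Theorem 2.4.** *For every $\eta>0$ there are $x_0$ and $0<\varepsilon_0\le1/4$, independent of $n$ and $r$, such that every $(x,\varepsilon)$-pencil with $x\ge x_0$ and $0<\varepsilon\le\varepsilon_0$ satisfies*
$$\ell(Z)\le(\kappa/3+\eta)\,x\varepsilon^2.$$

*Proof.* We use two standard facts about unitary matrices:
$$\ell(W_1W_2)\le\ell(W_1)+\ell(W_2),\qquad\ell(W)\le\|W-I\|_*+\|W-I\|_*^2.\tag{2.17}$$
For the first, write $W_1=e^{\imath H}$ with $H$ Hermitian and $\|H\|_*=\ell(W_1)$. The unitary family $e^{\imath tH}W_2$ has analytic eigenangles $\gamma_j$ and orthonormal eigenvectors $z_j$ [7, Chapter II], and $\sum|\dot\gamma_j|=\sum|z_j^HHz_j|\le\|H\|_*$. The second follows from $2\arcsin(v/2)\le v+v^2$ on $[0,2]$.

Assume $x\ge1$ and $\varepsilon\le1/4$. All implied constants below are absolute. By Lemma 2.1, (2.1) and (2.5), we have $\|X^{-1}\|_2\le2$ and $\|\dot U_1\|_F\le3x\varepsilon$. Hence, for an absolute constant $M\ge1$,
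$$\|Y\|_F\le M\varepsilon,\qquad\|\dot Y\|_F\le Mx\varepsilon.\tag{2.18}$$

Partition $E=[E_{ij}]$ conformally, and write $\Lambda_i=\Lambda_i(0)$. Define the Sylvester operator $\mathcal L_tV=(\Lambda_2+tE_{22})V-V\Lambda_1$. Invariance of $\mathcal R(U_1(t))$ gives
$$\mathcal L_tY+tE_{21}=tY(E_{11}+E_{12}Y),\tag{2.19}$$
and the right side has Frobenius norm $O(\varepsilon^2)$.

Let $\mu$ be an eigenvalue of $\Lambda_2+tE_{22}$, and regard a unit eigenvector $z$ for it as an element of $\mathcal R(U_2(0))$. Then $\|(A(t)-\mu I)z\|_2\le\varepsilon$, and $\|Q(t)z\|_2\ge1/2$ by Lemma 2.1. So $\mu$ is within $2\varepsilon$ of $\lambda(\Lambda_2(t))$. By (2.6), the spectra of $\Lambda_2+tE_{22}$ and $\Lambda_1$ are at least $1-3\varepsilon$ apart. Therefore
$$\|\mathcal L_tV\|_F\ge(1-3\varepsilon)\|V\|_F.\tag{2.20}$$

Take $T_0$ and $\nu$ from Lemma 2.3 for $\eta/3$ and $M$. Fix $T\ge T_0$ and put $t_j=jT/x$. For each interval $[t_j,t_{j+1}]\subset[0,1]$, set
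$$y(s)=\frac{Y(t_j+s/x)}\varepsilon,\qquad\mathcal N(s)=\mathcal L_{t_j+s/x},\qquad R=-\frac{t_jE_{21}}\varepsilon.$$
Here $\mathcal FV=E_{22}V/x$ is a contraction, $\|R\|_F\le t_j$, and $\|\mathcal Ny-R\|_F\le T/x+O(\varepsilon)$ by (2.19). In view of (2.18) and (2.20), the lemma applies once $x$ is large and $\varepsilon$ is small. It gives
$$\Big\|\int_{t_j}^{t_{j+1}}Y^H\dot Y\,{\rm d}t\Big\|_*\le(\kappa t_j^2+\eta/3)\,T\varepsilon^2.\tag{2.21}$$

Require also that $T\varepsilon\le1$. By (2.7) and (2.18), $\|X(t)-X(t_j)\|_*=O(T\varepsilon^2)$ on this interval. Substituting this back into (2.7) gives
$$\Big\|X(t_{j+1})-X(t_j)+\Big(\int_{t_j}^{t_{j+1}}Y^H\dot Y\,{\rm d}t\Big)X(t_j)\Big\|_*=O(T^2\varepsilon^4)=O(\varepsilon^2).$$
Since $\|X(t_j)\|_2\le1$, it follows from (2.8), (2.17) and (2.21) that
$$\ell\big(Z(t_{j+1})Z(t_j)^H\big)\le(\kappa t_j^2+\eta/3)\,T\varepsilon^2+O(\varepsilon^2).$$

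The final incomplete interval contributes $O(T\varepsilon^2)$. The full intervals satisfy $T\sum_jt_j^2\le x/3$. Summing with (2.17), we obtain
$$\ell(Z)\le\big(\kappa/3+\eta/3+O(1/T)+O(T/x)\big)x\varepsilon^2.$$
Choose $T$ first, and then $x_0$ and $\varepsilon_0$. ∎

**Corollary 2.1.** *Let $c_0=\max_{0<\gamma\le\pi}|e^{\imath\gamma}-1|^2/\gamma\approx1.449$. If $x\to\infty$ and $r=o(x)$, in particular if $r$ is fixed, then*
$$K_r(x)=(1+o(1))\sqrt{c_0\kappa x/3}.$$

*Proof.* Fix $\eta>0$, take $x_0$ and $\varepsilon_0$ from Theorem 2.4, and let $x\ge x_0$. Consider a pencil with $\delta=1$, and put $\varepsilon=\|EU_1\|_F$. By (2.3) we may assume $\varepsilon>0$. If $\varepsilon\le\varepsilon_0$, use (2.8) and $\|Z-I\|_F^2\le c_0\ell(Z)$. Otherwise use $\|\widetilde U_1-U_1\|_F\le2\sqrt r$. This gives
$$K_r(x)\le\max\Big\{\sqrt{c_0(\kappa/3+\eta)x}+2,\ \frac{2\sqrt r}{\varepsilon_0}\Big\}.$$

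Let $\gamma_*$ attain the maximum defining $c_0$. For large $x$, Theorem 2.3 applies with $Z={\rm diag}(e^{\imath\gamma_*},1,\dots,1)$ and $\varepsilon^2=3(1+\eta)\gamma_*/(\kappa x)$. By (2.8),
$$K_r(x)\ge\sqrt{\frac{c_0\kappa x}{3(1+\eta)}}-2.$$
Since $\eta$ is arbitrary, the result follows. ∎

**Remark 2.1.** Take $r=1$, $Z=-1$ and $x$ large in Theorem 2.3. The eigenvalue is constant, the gap is at least $1$, and the residual and all the angles $\Theta(t)$ can be made $O(x^{-1/2})$. Nevertheless $\widetilde U_1=-U_1+O(x^{-1/2})$. So $\|\sin\Theta(1)\|_F$ cannot be replaced by $\|\widetilde U_1-U_1\|_F$ in (1.2) or (2.4), even at the cost of a constant factor and even for arbitrarily small residuals.

**Remark 2.2.** Replacing each complex entry by its real $2\times2$ representation preserves the gap and $\|E\|_2$. It doubles $r$, $\|EU_1\|_F^2$ and $\|\widetilde U_1-U_1\|_F^2$. After adjoining distant unperturbed eigenvalues, we see that Corollary 2.1 also holds for real symmetric matrices when $r\ge2$.

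## 3 Optimal residual bounds for singular values and singular subspaces

Let $B(t)=B+t\Delta B\in\mathbb C^{m\times n}$ with $m\ge n$. As in [4, Lemma 3.2], take an analytic factorization
$$B(t)=W(t)\begin{bmatrix}{\rm diag}(\Sigma_1(t),\Sigma_2(t))\\0\end{bmatrix}V(t)^H,\qquad W_1(t)^H\dot W_1(t)=V_1(t)^H\dot V_1(t)=0.$$
Here $\Sigma_1(t)$ has order $r<n$, and $W_1(t)$ and $V_1(t)$ consist of the first $r$ columns of the unitary factors. Values at $t=0$ are written without an argument, and values at $t=1$ carry a tilde.

Let $\rho$ be the least distance on $[0,1]$ between the singular values of $\Sigma_1(t)$ and those of $\Sigma_2(t)$. If $m=n$, put $\hat\rho=\rho$. If $m>n$, let $\hat\rho$ be the smaller of $\rho$ and the least singular value of $\Sigma_1(t)$ on $[0,1]$. Put
$$\mathcal E(t)^2=\|\Delta BV_1(t)\|_F^2+\|W_1(t)^H\Delta B\|_F^2.$$
The counterpart of (2.1) is [4, (3.22)]:
$$2\|\dot\Sigma_1(t)\|_F^2+\hat\rho^2\|\dot W_1(t)\|_F^2+\rho^2\|\dot V_1(t)\|_F^2\le\mathcal E(t)^2.\tag{3.1}$$

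Let $\widehat C_r(x)$ and $\widehat K_r(x)$ be the least constants such that, in all dimensions, $\hat\rho>0$ and $\|\Delta B\|_2\le x\hat\rho$ imply
$$2\|{\rm Sing}^\downarrow(\widetilde\Sigma_1)-{\rm Sing}^\downarrow(\Sigma_1)\|_F^2+\hat\rho^2\|\widetilde W_1-W_1\|_F^2+\rho^2\|\widetilde V_1-V_1\|_F^2\le\widehat C_r(x)^2\mathcal E(0)^2,$$
$$\hat\rho^2\big(\|\widetilde W_1-W_1\|_F^2+\|\widetilde V_1-V_1\|_F^2\big)\le\widehat K_r(x)^2\mathcal E(0)^2.$$
In this notation, [4, Theorem 3.2] states that $\widehat C_r(x)\le(1-x)^{-1}$ for $x<1$.

**Theorem 3.1.** *For all $x>0$ and $r\ge1$,*
$$x/2\le\widehat C_r(x)\le1+x,\qquad K_r(x)\le\widehat K_r(x)\le K_{2r}(x).$$
*In particular, $\widehat K_r(x)\sim\sqrt{c_0\kappa x/3}$ as $x\to\infty$ with $r=o(x)$.*

*Proof.* Consider the Jordan–Wielandt pencil and basis
$$A(t)=\begin{bmatrix}0&B(t)\\B(t)^H&0\end{bmatrix},\qquad U_1(t)={\rm diag}(W_1(t),V_1(t)).$$
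They satisfy (1.1) with $2r$ columns. The eigenvalues of $\Lambda_1(t)$ are the singular values of $\Sigma_1(t)$ and their negatives, so the gap is at least $\hat\rho$. Also $\|E\|_2=\|\Delta B\|_2$ and $\|EU_1(t)\|_F=\mathcal E(t)$. Hence $\widehat K_r\le K_{2r}$.

By (2.5), $\mathcal E(t)\le(1+2xt)\mathcal E(0)$. Integrate the square root of (3.1), and use Mirsky's inequality
$$\|{\rm Sing}^\downarrow(\widetilde\Sigma_1)-{\rm Sing}^\downarrow(\Sigma_1)\|_F\le\|\widetilde\Sigma_1-\Sigma_1\|_F.$$
This gives $\widehat C_r(x)\le1+x$.

Conversely, given a Hermitian pencil (1.1), choose $\alpha$ so that $B(t)=A(t)+\alpha I$ is positive definite on $[0,1]$. Take $W(t)=V(t)=U(t)$. Both sides of each defining inequality are then twice their squared Hermitian counterparts. So $\widehat C_r\ge C_r$ and $\widehat K_r\ge K_r$. Theorem 2.2 and Corollary 2.1 complete the proof. ∎

## 4 Conclusion

The residual bounds of [4] extend to every segment with a positive gap, with $1+x$ in place of $(1-x)^{-1}$, and no factor below $x/2$ is possible. For the transported basis alone, the optimal order for large $x$ is $\sqrt x$. This growth comes from holonomy, whose attainable values form asymptotically the ball $\ell(Z)\le\kappa x\varepsilon^2/3$ as $x\to\infty$ and $\varepsilon\to0$.

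We have determined the leading constants of $C_1$, and of $K_r$ and $\widehat K_r$ for $r=o(x)$. In the remaining cases, including $C_r$ for $r\ge2$, only the order of growth is determined.
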